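# On the Throughput Lost in Learning a Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sender and a receiver probe an unknown discrete memoryless channel $N$ times and then commit to a code of unbounded length. Tope and Morris bound the gap between capacity and a rate that is safe with high probability, and they ask whether it can be reduced to $O(\sqrt{\log\log N/N})$. We settle this question for the *expected delivered rate*, which charges for failure. Fix the alphabets and an integer $J$, and let all feedback after the commitment take at most $J$ values. We give a scheme that loses at most $(S(W)+o(1))\sqrt{\ln^{(J)}N/N}$ at every channel $W$, where $\ln^{(J)}$ is the $J$-fold logarithm and $S(W)$ is explicit. No scheme whose worst-case loss has this order attains a smaller constant at any channel, even with arbitrary layered codes. The hoped-for order is thus impossible without feedback and optimal with one bit.

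We also find the largest dispersion of a channel with $k$ inputs, and show that the $k$-ary symmetric channel attains it exactly when $k\le46$. This gives the minimax constant for adaptive probing when outputs outnumber inputs or either alphabet has at most 46 letters.

---

In the scenario of Tope and Morris [1], Alice and Bob probe a discrete memoryless channel (DMC), pool their observations, and fix a code. Its rate is a probably approximately correct (PAC) lower bound on capacity, valid with probability $1-\delta$. The convergence rate stated in [1] is $O(\sqrt{\log\log N\,\log N/N})$, and that paper closes by asking whether the factor $\sqrt{\log N}$ can be removed.

When a PAC bound fails, the link may carry nothing, so the throughput depends on $\delta$ as well as on the gap. Alice can also hedge. She can send layers, of which Bob decodes as many as the channel permits, or she can let Bob request a fallback rate. We ask how much throughput is lost under the best use of all these options.

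Let $K=|\mathcal X|\ge2$, $M=|\mathcal Y|\ge2$ and $J\ge1$ be fixed, and measure rates in nats. A channel $W$ has rows $W_x$, and an input pmf $u$ gives the output pmf $uW$ and mutual information $I(u,W)$. The capacity is $C(W)$, and $\Pi(W)$ is the set of inputs that achieve it.

**Probing.** Under *adaptive probing*, each of the $N$ inputs may depend on the earlier input-output pairs and on independent randomness. Under *equal probing*, each input value is used $\lfloor N/K\rfloor$ times.

**Transmission.** Alice and Bob then choose a sequence of codes with blocklength $n\to\infty$. The message $B$ is a finite string of independent fair bits. Bob may send noiseless feedback, computed from his past outputs, at any time. His complete feedback record, including its timing, must be one of at most $J$ strings fixed by the code. Each channel input is a function of $B$ and the feedback so far. Thus $J=1$ means no feedback, as in [1], and $J=2$ allows one bit.

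Bob's feedback and decoding rules may depend on the true channel, but the encoder may not. Call a function $r\ge0$ on channels a *$J$-profile* if one such code sequence has the following property. For every channel $V$, there are sets of at least $(nr(V)-o(n))/\ln2$ bit positions that Bob recovers over $V$ with block error probability tending to zero. The sets for different channels need not be nested. Since feedback does not increase capacity, $r(V)\le C(V)$.

A *scheme* chooses a $J$-profile from the probing record. Its *loss* is
$$L_N(W)\triangleq C(W)-\mathbb E_W[r(W)].\tag{1}$$

Let $\imath_{u,W}(x,y)\triangleq\ln\frac{W_x(y)}{(uW)(y)}$, and define
$$a_x(u,W)\triangleq u_x\sqrt{\operatorname{Var}_{W_x}\imath_{u,W}(x,Y)},\qquad S(W)\triangleq\min_{u\in\Pi(W)}\|a(u,W)\|,\tag{2}$$
with $a_x=0$ when $u_x=0$. Here $\|a\|=\sum_xa_x$ for adaptive probing, and $\|a\|=(K\sum_xa_x^2)^{1/2}$ for equal probing. Finally, put
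$$\ell_0\triangleq N,\qquad \ell_j\triangleq\ln\ell_{j-1},\qquad t_j\triangleq\sqrt{\ell_j/N}.$$

Our main result is that, among schemes with worst-case loss $O(t_J)$, the best loss at every channel is
$$L_N(W)=(S(W)+o(1))\,t_J,\tag{3}$$
and one scheme attains it at all channels. The lower bound concerns (1). It does not apply to the width of a confidence bound at a fixed $\delta$, which leaves failures uncharged.

Section I describes earlier work, and Section II collects the bounds we use. Section III proves the lower bound in (3), and Section IV attains it. Section V finds the worst-case channel and gives an example with $S(W)=0$ in which layering does help. Section VI concludes.

## I. PREVIOUS WORK

Besides [1], Egger et al. [2] give confidence intervals for capacity. For fixed alphabets their width is $O(\sqrt{\ln(1/\delta)}\,\ln N/\sqrt N)$, which is $O(\ln^{3/2}N/\sqrt N)$ at $\delta=N^{-1/2}$. Liu, Zhang and Poor [3] study PAC learning of a decoding metric and a rate. Patel, Molina and Guillén i Fàbregas [4] expand worst-case rates over small divergence balls. These works do not give a converse for layered transmission after probing.

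Treating an unknown channel as a broadcast channel is due to Cover [5]. Our profiles with $J=1$ follow the expected-rate codes of Effros, Goldsmith and Liang [6]. Kim and Skoglund [7] combine layering with quantized feedback for a known fading law.

Yavas, Kostina and Effros [8] obtain nested logarithms in an achievability bound for a *known* channel with finitely many decoding times. The ladder of rates in Section IV uses the same idea. Our converse combines the blowing-up method [9], the telescoping argument familiar from broadcast converses [10], and a change of measure in the spirit of Brown and Low [11].

Dispersion is known to be $O(\ln^2\min(K,M))$ [12], and its extremes among binary-input symmetric channels are given in [13]. Reeb and Wolf [14] maximize the variance of $\ln\pi(X)$ for a single pmf $\pi$. Section V solves the conditional version of that problem. The pmfs that arise there also appear in the bounds of Sakai and Iwata [15] on conditional Rényi entropies.

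## II. REVIEW OF BASIC BOUNDS

We use four standard facts.

1. *Optimality conditions* [10]. All $u\in\Pi(W)$ have the same output pmf $v^*$, and $D(W_x\|v^*)\le C(W)$ for all $x$. The set $\Pi(W)$ consists of the $u$ with $uW=v^*$ that are supported where equality holds. We write $\sigma_x^2\triangleq\operatorname{Var}_{W_x}\ln(W_x/v^*)$, so that $a_x=u_x\sigma_x$ on $\Pi(W)$.

2. *Universal coding* [10, Ch. 10]. For each $u$ and $R$, one sequence of codes with rates tending to $R$ has vanishing error on every $V$ with $I(u,V)>R$.

3. *Marton's inequality* [9]. If $P$ is a product pmf on $\mathcal Y^n$, any pmf $Q$ can be coupled with $P$ at expected Hamming distance at most $\sqrt{nD(Q\|P)/2}$.

4. *Bernstein's inequality* [16]. A sum of independent centered variables, each bounded by $\beta$ and with total variance at most $\nu$, is at least $\sqrt{2\nu\tau}+\beta\tau$ with probability at most $e^{-\tau}$.

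**Lemma II.1** *Continuity*

Each $a_x(u,W)$ is jointly continuous, vanishes when $I(u,W)=0$, and satisfies $a_x^2\le4e^{-2}u_x$. In particular, $\|a\|^2\le4e^{-2}K$ for both norms.

*Proof.* Let $P(x|y)$ be the posterior, and put $\mu_i=\sum_y(uW)(y)P(x|y)\ln^iP(x|y)$. Then $a_x^2=u_x\mu_2-\mu_1^2$. The functions $p\ln^ip$, $i=1,2$, are bounded and continuous on $[0,1]$, so each $\mu_i$ is continuous, even where $(uW)(y)=0$. Also $p\ln^2p\le4e^{-2}$. If $I(u,W)=0$, then $\imath_{u,W}=0$ almost surely. □

**Lemma II.2** *Linearization*

Suppose $\chi^2(V_x\|W_x)\le\rho^2$ for all $x$, and let $T=\sum_xu_x\mathbb E_{V_x}\imath_{u,W}(x,Y)$. Then
$$|T-I(u,W)|\le\rho\sum_xa_x(u,W),\qquad 0\le I(u,V)-T\le\rho^2.$$

*Proof.* The first bound is Cauchy–Schwarz in each row. For the second,
$$I(u,V)-T=\sum_xu_xD(V_x\|W_x)-D(uV\|uW).$$
This is nonnegative by data processing, and at most $\rho^2$ because $D\le\chi^2$. □

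## III. A LOWER BOUND ON THE LOSS

We first limit what a single code can do on $J+1$ similar channels.

**Theorem III.1** *Bound on Profiles*

Let $V^0,\dots,V^J$ be channels, and let $\eta_j\in[0,1)$ and $\zeta_j\ge0$ satisfy
$$(1-\eta_j)I(u,V^i)\le I(u,V^j)+\zeta_j\quad\text{for all }u\text{ and all }i<j.\tag{4}$$
Then for every $J$-profile $r$ there are $i<j$ with
$$(1-\eta_j)\,r(V^i)+\eta_j\,r(V^j)\le C(V^j)+\zeta_j.\tag{5}$$

*Proof.* Let $A_i$ be the substring of $B$ that Bob decodes over $V^i$.

*Step 1: removing the feedback.* For large $n$, at least half of the messages $\omega$ have conditional error probability at most $1/2$ on all $J+1$ channels. Fix such an $\omega$. For each channel there is a feedback record $f$ such that, with probability at least $1/(2J)$, Bob both sends $f$ and decodes correctly. Two of the channels must share their record.

Hence there are $i<j$, a record $f$, and a set $\mathcal G$ containing a fraction at least $1/(J^2(J+1))$ of all messages, such that $f$ has this property on both $V^i$ and $V^j$ for every $\omega\in\mathcal G$. Pass to a subsequence of blocklengths on which $(i,j)$ is constant.

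Let $x^n(\omega)$ be Alice's input string when the record is $f$. From now on, let $B$ be uniform on $\mathcal G$ and put $X^n=x^n(B)$. Let $Y^n$ and $Z^n$ be conditionally independent outputs of $V^i$ and $V^j$ with input $X^n$ and no feedback. Conditioning on $\mathcal G$ multiplies probabilities by at most a constant, so
$$H(A_i)\ge nr(V^i)-o(n),\qquad H(A_j)\ge nr(V^j)-o(n).\tag{6}$$

*Step 2: bounding the equivocation.* Let $\mathcal D_\omega$ be the set of output strings on which Bob's rules for $V^i$ send $f$ and decode $A_i(\omega)$. Along these strings the original code uses the inputs $x^n(\omega)$. Therefore $\mathcal D_\omega$ has probability at least $1/(2J)$ under the product law of $Y^n$ given $B=\omega$.

Conditioning that law on $\mathcal D_\omega$ costs divergence at most $\ln(2J)$. Marton's inequality then gives $\tilde Y^n\in\mathcal D_B$ at expected Hamming distance $O(\sqrt n)$ from $Y^n$. Since $A_i$ is a function of $\tilde Y^n$, Fano's inequality applied to each letter yields
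$$H(A_i|Y^n)\le H(\tilde Y^n|Y^n)=o(n).$$
Likewise $H(A_j|Z^n)=o(n)$. Writing $A=A_j$, we obtain
$$H(A_i)\le H(A)+I(X^n;Y^n|A)+o(n),\tag{7}$$
$$H(A)+I(X^n;Z^n|A)\le I(X^n;Z^n)+o(n)\le nC(V^j)+o(n).\tag{8}$$

*Step 3: extending (4) to blocks.* Put $U_s=(A,Y^{s-1},Z_{s+1}^n)$, so that $U_s-X_s-(Y_s,Z_s)$ is a Markov chain. Telescoping $H(Y^s,Z_{s+1}^n|A)$ over $s$ gives
$$I(X^n;Y^n|A)-I(X^n;Z^n|A)=\sum_s\big[I(X_s;Y_s|U_s)-I(X_s;Z_s|U_s)\big].$$
By (4), the $s$th bracket times $1-\eta_j$ is at most $\eta_jI(X_s;Z_s|U_s)+\zeta_j$. Also,
$$\sum_sI(X_s;Z_s|U_s)\le\sum_s\big[H(Z_s|A,Z_{s+1}^n)-H(Z_s|X_s)\big]=I(X^n;Z^n|A).$$
Thus $(1-\eta_j)I(X^n;Y^n|A)\le I(X^n;Z^n|A)+n\zeta_j$. Together with (7) and (8), this gives
$$(1-\eta_j)H(A_i)+\eta_jH(A)\le nC(V^j)+n\zeta_j+o(n),$$
and (6) completes the proof. □

A scheme that simply guesses $W$ has no loss at $W$. A lower bound at an individual channel therefore needs a hypothesis about other channels. The one below holds whenever the worst-case loss is $O(t_J)$.

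**Theorem III.2** *Lower Bound at Every Channel*

Under either probing rule, suppose that a sequence of schemes satisfies $L_N(V)\le\ell_{J-1}^{\,o(1)}/\sqrt N$ uniformly over a neighborhood of $W$. Then
$$\liminf_{N\to\infty}L_N(W)/t_J\ge S(W).$$

*Proof.* Assume $S=S(W)>0$, and fix $\gamma\in(0,1)$ and $\epsilon\in(0,S/5)$.

*Step 1: a direction in which capacity falls.* There are weights $0\le d_x\le\sqrt K$ such that
$$\sum_xu_x\sigma_xd_x\ge S\ \text{ for all }u\in\Pi(W),\qquad\sum_xN_xd_x^2\le N,\tag{9}$$
where $N_x$ is the number of probes of $x$. For adaptive probing, take $d_x=1$. For equal probing, apply the minimax theorem to $\sum_xu_x\sigma_xd_x$ on $\Pi(W)\times\{d\ge0:\sum_xd_x^2\le K\}$.

Let $g_x$ be $\ln(W_x/v^*)$ standardized to mean zero and variance one under $W_x$, with $g_x=0$ if $\sigma_x=0$. For small $\theta\ge0$, define on the support of $W_x$
$$W_x^\theta(y)=W_x(y)\,(1-\theta d_xg_x(y)).$$
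Then $\chi^2(W^\theta_x\|W_x)\le K\theta^2$, and
$$D(W^\theta_x\|v^*)\le C(W)-\theta d_x\sigma_x+K\theta^2.$$
Average this over some $u^\theta\in\Pi(W^\theta)$. The average of the left side is at least $C(W^\theta)$. As $\theta\to0$, every limit point of $u^\theta$ lies in $\Pi(W)$, so (9) gives
$$C(W^\theta)\le C(W)-\theta S+o(\theta).\tag{10}$$

*Step 2: channels at separated scales.* Put $\theta_0=0$ and $\theta_j=\gamma t_{J+1-j}$ for $1\le j\le J+1$. Then $\theta_j=o(\theta_{j+1})$ and $\theta_{J+1}=\gamma$. Let $V^j=W^{\theta_j}$ for $0\le j\le J$.

By Lemma II.1 and compactness, there is a constant $\kappa\ge1$ with
$$\sqrt K\sum_xa_x(u,W)\le\epsilon+\kappa I(u,W)\quad\text{for all }u.$$
For $i<j\le J$, Lemma II.2 now gives, uniformly in $u$,
$$I(u,V^j)\ge(1-\kappa\theta_j)I(u,W)-\epsilon\theta_j,\qquad I(u,V^i)=I(u,W)+o(\theta_j).$$
For large $N$, (4) therefore holds with $\eta_j=\kappa\theta_j$ and $\zeta_j=2\epsilon\theta_j$. By (10), we also have
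$$C(V^i)-C(V^j)\ge(S-o(1))\theta_j.\tag{11}$$

*Step 3: the code chosen under $W$ must be good for every $V^j$.* The gaps $\Delta_j=C(V^j)-r(V^j)\ge0$ are functions of the probing record and the scheme's randomness. For $1\le j\le J$, let $E_j=\{\Delta_j>\epsilon\theta_{j+1}/\kappa\}$. We claim that $\mathbb P_W(E_j)\to0$.

Set $\lambda=\ell_{J-j}\ge\ell_{J-1}$. Then $N\theta_j^2=\gamma^2\ln\lambda$ and $\theta_{j+1}=\gamma\sqrt{\lambda/N}$. The hypothesis and Markov's inequality give
$$\mathbb P_{V^j}(E_j)\le\lambda^{-1/2+o(1)}.$$
The log-likelihood ratio $\Lambda$ of $W$ against $V^j$ is a sum over the probes of $-\ln(1-\theta_jd_xg_x(y))$. Under $W$, each term has conditional mean at most $\theta_j^2d_x^2/2+O(\theta_j^3)$ and conditional variance $O(\theta_j^2)$. By (9), the means total at most $(\gamma^2/2+o(1))\ln\lambda$, while the martingale part has variance $O(\ln\lambda)$.

Since $\gamma^2<\gamma$, Chebyshev's inequality gives $\mathbb P_W\{\Lambda>\frac\gamma2\ln\lambda\}\to0$. Hence
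$$\mathbb P_W(E_j)\le o(1)+\lambda^{\gamma/2}\,\mathbb P_{V^j}(E_j)\to0.$$

*Step 4: the gap at $W$.* Suppose no $E_j$ occurs, so that $\eta_j\Delta_j\le\epsilon\theta_j$ for all $j\ge1$. Take the pair $i<j$ supplied by Theorem III.1. Rearranging (5) and using (11), we get for large $N$
$$\Delta_i\ge C(V^i)-C(V^j)-\frac{\eta_j\Delta_j+\zeta_j}{1-\eta_j}\ge(S-4\epsilon)\theta_j.$$
If $i\ge1$, this contradicts $\Delta_i\le\epsilon\theta_{i+1}\le\epsilon\theta_j$. So $i=0$, and $\Delta_0\ge(S-4\epsilon)\gamma t_J$ with $\mathbb P_W$-probability tending to one. Take expectations, then let $\epsilon\to0$ and $\gamma\to1$. □

## IV. A MATCHING UPPER BOUND

Algorithm 1 spends a vanishing fraction of the probes on choosing an input pmf and a linear score. It uses the remaining probes to compute $J$ lower confidence bounds at decreasing confidence levels. In the adaptive case these probes follow Neyman's allocation.

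> **Algorithm 1** Ladder of $J$ rates
>
> 1. Probe each input $m=\lfloor N/(K\sqrt{\ell_J})\rfloor$ times. From the counts $m_{xy}$, form $\tilde W_x(y)=(m_{xy}+1)/(m+M)$.
> 2. Choose $\hat u$ to maximize $F(u)=I(u,\tilde W)-t_J\|a(u,\tilde W)\|$. Put $\bar a_x=a_x(\hat u,\tilde W)+1/\ln N$.
> 3. Let $N'=N-Km$. Probe $x$ another $n_x$ times, where $n_x=\lfloor N'\bar a_x/\sum_{x'}\bar a_{x'}\rfloor$ for adaptive probing and $n_x=\lfloor N'/K\rfloor$ for equal probing.
> 4. Let $\hat T=\sum_x\hat u_xs_x$, where $s_x$ is the mean of $\imath_{\hat u,\tilde W}(x,Y)$ over the new probes of $x$.
> 5. Put $b=\ln(m+M)$, $\nu=\sum_x\bar a_x^2/n_x$ and $\beta=2b/\min_xn_x$. Put $\tau_1=\ell_1/2+\ell_2$, and $\tau_j=\ell_j/2$ for $j\ge2$.
> 6. **Output** $\hat u$ and $R_j=\hat T-\sqrt{2\nu\tau_j}-\beta\tau_j$ for $1\le j\le J$.

For large $N$ we have $R_1<\dots<R_J$. Over a channel $V$, Bob names the largest $j$ with $R_j<I(\hat u,V)$, or $j=1$ if there is none. Alice then uses a universal code of rate $\max(R_j,0)$. Bob can find this index from a preamble of length $o(n)$, so he need not be told $V$. The resulting $J$-profile is
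$$r(V)=\max\big(\{0\}\cup\{R_j:R_j<I(\hat u,V)\}\big).$$

**Theorem IV.1** *Uniform Upper Bound*

Under either probing rule, Algorithm 1 satisfies $L_N(W)\le(S(W)+o(1))\,t_J$, uniformly over all channels $W$.

*Proof.* All estimates below are uniform in $W$. Let $\rho^2=\max_x\chi^2(W_x\|\tilde W_x)$. The binomial bound $\mathbb E[1/(m_{xy}+1)]\le1/((m+1)W_x(y))$ gives $\mathbb E\rho^2\le KM/m$. Hence
$$\mathbb E[\rho+\rho^2]=o(t_J),\qquad\mathbb P\{\rho>N^{-1/8}\}=O(N^{-2/3}).\tag{12}$$
By Lemma II.1, every $n_x$ is at least a constant times $N/\ln N$. So $\beta=O(\ln^2N/N)$ and $\nu=(1+o(1))\|\bar a\|^2/N$.

The score $\imath=\imath_{\hat u,\tilde W}$ is bounded by $b$ in absolute value, and $\|W_x-\tilde W_x\|_1\le\rho$. When $\rho\le N^{-1/8}$ and $N$ is large, it follows that
$$\hat u_x^2\operatorname{Var}_{W_x}\imath(x,Y)\le a_x(\hat u,\tilde W)^2+4b^2\rho\le\bar a_x^2.$$
Let $T$ be the mean of $\hat T$ given the first stage. Lemma II.2 gives
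$$I(\hat u,\tilde W)-\sqrt K\rho\le T\le I(\hat u,W).$$
By Bernstein's inequality and (12), the event $E_j'=\{R_j\ge I(\hat u,W)\}$ thus has probability $O(e^{-\tau_j})$.

Since $R_1\le b$,
$$r(W)\ge R_J-\sum_{j=2}^J(R_j-R_{j-1})\mathbb 1_{E_j'}-b\,\mathbb 1_{E_1'}.$$
For $j\ge2$ we have $R_j-R_{j-1}=O(t_{j-1})$ and $e^{-\tau_j}=\ell_{j-1}^{-1/2}$. Also $be^{-\tau_1}=O(N^{-1/2})$. Each subtracted term therefore has mean $O(N^{-1/2})=o(t_J)$.

Finally, $\sqrt{2\nu\tau_J}=t_J\|a(\hat u,\tilde W)\|+o(t_J)$. If $u^*$ attains the minimum in (2), then
$$\mathbb E\,r(W)\ge\mathbb EF(\hat u)-o(t_J)\ge\mathbb EF(u^*)-o(t_J)\ge C(W)-S(W)t_J-o(t_J).$$
The last step uses Lemma II.2, (12), and the uniform continuity of $a$. □

Together, the two theorems give
$$\inf_{\text{schemes}}\ \sup_WL_N(W)=(S^*+o(1))\,t_J,\qquad S^*\triangleq\sup_WS(W).\tag{13}$$
Indeed, nearly minimax schemes have loss $O(t_J)$ by Theorem IV.1, so Theorem III.2 applies to them at every $W$.

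## V. RESULTS

### A. The worst-case channel

Consider the channel with $k$ inputs that erases with probability $q$ and otherwise acts as the $k$-ary symmetric channel with total error probability $p$. Let $h$ denote binary entropy. The largest dispersion in this family is
$$\Omega_k\triangleq\max_{p,q\in[0,1]}(1-q)\Big[p(1-p)\ln^2\frac{(1-p)(k-1)}p+q\big(\ln k-h(p)-p\ln(k-1)\big)^2\Big].\tag{14}$$

**Theorem V.1** *Maximal Dispersion*

Let $k=\min(K,M)$. Every channel $W$ and every $u\in\Pi(W)$ satisfy $\sum_xu_x\sigma_x^2\le\Omega_k$. Moreover, $\frac12\ln k\le\sqrt{\Omega_k}\le\frac12\ln k+1$. The maximum in (14) is attained with $q=0$ if and only if $k\le46$.

*Proof.* For pmfs $\pi$ on $k$ points, put
$$\psi_c(\pi)=\sum_i\pi_i(\ln\pi_i+c)^2,\qquad\Psi(c)=\max_\pi\psi_c(\pi).$$
The linear function $\sum_xu_x\sigma_x^2$ is largest at a vertex of $\Pi(W)$, and a vertex has at most $k$ nonzero entries. For such a $u$ and every real $c$,
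$$\sum_xu_x\sigma_x^2=\mathbb E\operatorname{Var}\big(\ln P(X|Y)\,\big|\,X\big)\le\mathbb E\big(\ln P(X|Y)+c\big)^2\le\Psi(c).\tag{15}$$

*Step 1: the maximizers of $\psi_c$.* The function $\phi(w)=w(\ln w+c)^2$ has
$$\phi'(w)=(\ln w+c+1)^2-1,\qquad\phi''(w)=2(\ln w+c+1)/w.$$
Since $\phi'(0+)=\infty$, a maximizer is interior, and all the numbers $|\ln\pi_i+c+1|$ equal some $s$. At most one coordinate can have $\phi''>0$. A nonuniform maximizer is therefore a permutation of $(1-p,\frac p{k-1},\dots,\frac p{k-1})$, with $1-p$ the largest entry.

The second derivative in $p$ is $2s(\frac1{1-p}-\frac1p)$, so $p\le1/2$. Write $p=1/(1+e^{2\alpha})$ with $\alpha\ge0$, and put $z=\frac12\ln(k-1)$. Then
$$s=z+\alpha,\qquad c=z-1+\ln(2\cosh\alpha).\tag{16}$$
Thus $c$ determines the nonuniform candidate up to permutation. The only other candidate is the uniform pmf. It has value $(\ln k-c)^2$, and it can be a maximizer only if $\phi''(1/k)\le0$, that is, $\ln k-c\ge1$.

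*Step 2: equality in (15).* The function $\Psi$ is convex and tends to infinity with $|c|$. At a minimizer $c^*$, zero is a convex combination of the derivatives $2(c^*-H(\pi))$ over the maximizers $\pi$. So some mixture of maximizers, with weight $q$ on the uniform pmf and the rest spread evenly over the permutations above, has mean entropy $c^*$.

This mixture is the law of the posterior for a channel in (14) with uniform input. That channel has dispersion $\Psi(c^*)$. Since (15) applies to every channel in (14), we get $\Omega_k=\min_c\Psi(c)$, which proves the first claim.

Taking $p=0$ and $q=1/2$ gives $\Omega_k\ge\frac14\ln^2k$. Taking $\alpha=0$ in (16) gives
$$\Omega_k\le\max\{z^2+1,\,(1+\ln\cosh z)^2\}\le(1+z)^2.$$

*Step 3: the threshold.* For the candidate (16), $\ln\pi+c$ takes the values $\pm s-1$ and has mean $s\tanh\alpha-1$. The mean vanishes at the unique positive root $\alpha_k$ of $\coth\alpha-\alpha=z$. At this root, $c=H(\pi)$ and $\psi_c(\pi)=1/\sinh^2\alpha_k$. Also $\ln k-c=1+\ln\cosh z-\ln\cosh\alpha_k$. The candidate therefore maximizes $\psi_c$ exactly when $G(\alpha_k)\le0$, where
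$$G(\alpha)=1+\ln\cosh(\coth\alpha-\alpha)-\ln\cosh\alpha-1/\sinh\alpha.$$
In that case the symmetric channel has dispersion $\Psi(c)\ge\Omega_k$, so $q=0$ is optimal.

Conversely, suppose $q=0$ is optimal, with posterior $\pi$. Then
$$\Psi(c^*)=\operatorname{Var}_\pi(\ln\pi)\le\psi_{c^*}(\pi)\le\Psi(c^*).$$
So $\pi$ is a nonuniform maximizer with $c^*=H(\pi)$, and $G(\alpha_k)\le0$.

It remains to find the sign of $G(\alpha_k)$. If $\alpha_k>0.8$, then $z<\alpha_k$ and $\ln k-c<1$. The uniform pmf is then not a maximizer, so $G(\alpha_k)<0$. For $0<\alpha\le0.8$, put $s=\coth\alpha>1.5$. Then
$$\frac{G'(\alpha)}{s^2}=\sqrt{1-s^{-2}}-\tanh(s-\alpha)-s^{-3}\le2e^{1.6-2s}-\frac{s+2}{2s^3}<0,$$
because $e^{2s-1.6}(s+2)/s^3$ exceeds $4$ at $s=1.5$ and increases from there.

The root $\alpha_k$ decreases with $k$, and direct evaluation gives the following values.

| $\alpha$ | $\coth\alpha-\alpha$ | $G(\alpha)$ |
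|---|---|---|
| $0.4530$ | $1.90348>\frac12\ln45\approx1.90333$ | $-0.00075$ |
| $0.4511$ | $1.91407<\frac12\ln46\approx1.91432$ | $+0.00060$ |

Hence $\alpha_{47}<0.4511<0.4530<\alpha_{46}$, and $G(\alpha_k)\le0$ exactly when $k\le46$. □

**Corollary V.2** *Minimax Constants*

For adaptive probing, (13) holds with $S^*=\sqrt{\Omega_k}$ if $k\le46$ or $M>K$. In the remaining cases, $\sqrt{\Omega_{k-1}}\le S^*\le\sqrt{\Omega_k}$. For equal probing, $0.21K\le(S^*)^2\le0.55K$.

*Proof.* For adaptive probing, $\sum_xu_x\sigma_x\le\sqrt{\Omega_k}$ by Cauchy–Schwarz. Equality holds for the optimizer of (14), whose $\sigma_x$ are all equal. It fits the alphabets in the two stated cases, after repeating rows or leaving outputs unused. The optimizer with $k-1$ inputs fits in the remaining cases.

For equal probing, the upper bound is Lemma II.1. For the lower bound, take the binary symmetric channel (BSC) of dispersion $\Omega_2>0.43$, and give every other input the row $(\frac12,\frac12)$. Then $S(W)^2=K\Omega_2/2$. □

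In the worst case, adaptive probing thus saves a factor of order $K/\ln^2k$ in the number of probes. Some values of the adaptive constant follow.

| $k$ | 2 | 3 | 10 | 46 |
|---|---|---|---|---|
| worst $p$ | 0.083 | 0.123 | 0.214 | 0.288 |
| $S^*$ | 0.663 | 0.873 | 1.435 | 2.134 |

For the three-input alphabets with $M\ge3$ simulated in [1], the minimax loss with adaptive probing and $J=1$ is therefore asymptotically about $0.873\sqrt{\ln N/N}$.

### B. A channel at which layering helps

Algorithm 1 uses no layers, so layering gains nothing to first order when $S(W)>0$. This can fail when $S(W)=0$.

Let $J=1$, and let the channel be known to be a BSC with crossover probability $p\in[0,\frac12]$. Call a sequence of schemes *efficient* if $L_N(p)\le N^{o(1)}(\sqrt{p/N}+1/N)$ uniformly in $p$. Call it *single-rate* if each of its profiles takes at most one nonzero value.

**Theorem V.3** *The Noiseless BSC*

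In this setting, the least $L_N(0)$ among efficient single-rate schemes is $(1+o(1))\ln^2N/N$. Among all efficient schemes it is $(\frac12+o(1))\ln^2N/N$.

*Proof.* Put $\xi=\ln N/N$. For an integer $Q\ge1$, let $p_j=j\xi/Q$ for $0\le j\le Q$. Write $*$ for binary convolution.

*Lower bounds.* Fix $Q$. The law of the probing record under $p_j$ is at least $(1-p_j)^N$ times its law under $p=0$. By efficiency and Markov's inequality, with $\mathbb P_0$-probability tending to one,
$$\ln2-r(p_j)\le N^{j/Q-1+o(1)}\quad\text{for }1\le j<Q.\tag{17}$$
For a single-rate scheme and $Q\ge2$, this gives $r(p_{Q-1})>0$. Hence $r(0)\le r(p_{Q-1})\le\ln2-h(p_{Q-1})$. Letting $Q\to\infty$ gives the first lower bound.

For a general code, let $A_j$ consist of the bits decoded at any of $p_j,\dots,p_Q$, with $A_{Q+1}$ empty. All of $A_j$ can be decoded at $p_j$, by adding noise. Let $H_j(p_i)$ be the limit of $H(Y^n|A_j)/n$ on $\mathrm{BSC}(p_i)$ along a common subsequence. Fano's inequality gives $H_j(p_j)\le\ln2-r(p_j)$ and
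$$r(0)\le\sum_{j=0}^Q\big[H_{j+1}(p_j)-H_j(p_j)\big]\le\ln2-\sum_{j=1}^Q\big[H_j(p_j)-H_j(p_{j-1})\big].$$
Write $H_j(p_{j-1})=h(w)$ with $w\le1/2$, and $p_j=p_{j-1}*q$, so that $q\ge\xi/Q$. Mrs. Gerber's lemma [17] states that $H_j(p_j)\ge h(w*q)$. Each bracket in the last sum is thus nonnegative.

For $j<Q$, (17) gives $w\le w*q\le N^{j/Q-1+o(1)}$. By concavity, the $j$th bracket is then at least
$$q(1-2w)h'(w*q)\ge(1-j/Q-o(1))\,\xi\ln N/Q.$$
These terms sum to $(\frac{Q-1}{2Q}-o(1))\xi\ln N$. Let $Q\to\infty$.

*Upper bounds.* Let $\hat p$ be the observed error frequency. If $\hat p>0$, use the single rate $\ln2-h(\bar p)$, where $\bar p=\min\{\frac12,\hat p+\sqrt{2\hat p\xi}+2\xi\}$. The Chernoff bound gives $\mathbb P\{p>\bar p\}\le1/N$. By subadditivity and concavity of $h$, this case contributes at most $1/N+h(\mathbb E(\bar p-p)^+)$ to the loss. This meets the efficiency requirement, since $\mathbb E(\bar p-p)^+=O(\sqrt{p\xi}+\xi)$.

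If $\hat p=0$, use $Q$ layers, with $Q=1$ or $Q=\lceil\sqrt{\ln N}\rceil$. Put $w_1=0$, $w_j=N^{(j-1)/Q-1}$ for $2\le j\le Q$, and $w_{Q+1}=\frac12$. Superposition coding [5], [18] gives layer $j$ the rate $h(w_{j+1}*p_j)-h(w_j*p_j)$, decodable whenever $p\le p_j$. Layers $j,\dots,Q$ together fall short of $\ln2$ by
$$h(w_j*p_j)+\sum_{i>j}\big[h(w_i*p_i)-h(w_i*p_{i-1})\big]\le h(w_j)+h(p_j)+\frac\xi Q\sum_{i=j+1}^Q\ln\frac1{w_i}.$$
For $j=1$ and large $N$, this is at most $\frac{Q+1}{2Q}\xi\ln N$. The two choices of $Q$ give the two claimed losses at $p=0$.

For $p\in(p_{j-1},p_j]$, the event $\hat p=0$ has probability at most $N^{-(j-1)/Q}$, so it contributes $O(\ln^2N/N)$ to the loss. For $p>\xi$ it has probability at most $1/N$. Both schemes are therefore efficient. □

## VI. CONCLUSIONS AND FUTURE WORK

For fixed alphabets and unbounded data blocklength, the minimax throughput loss after $N$ probes has order $\sqrt{\ln N/N}$ without later feedback. Adaptive probing can lower the constant but not the order, and layered coding lowers neither. One bit of feedback gives exactly the order $\sqrt{\ln\ln N/N}$, and each further feedback value adds one logarithm. These statements are asymptotic, and for large $J$ the leading term dominates only at very large $N$.

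We have only bounded the minimax constant for equal probing, and for adaptive probing when $47\le M\le K$. The exact loss at a general channel with $S(W)=0$ remains open, as does the case of a data blocklength comparable to $N$.
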